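# An Isoperimetric Inequality for $q$-Gaussians and Their Escorts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's identity for bounded-support $q$-Gaussians averages a function under the base law and its gradient under the *escort* law. We ask whether the Gaussian isoperimetric inequality survives the same substitution, and we prove that it does. Among sets of given probability, half-spaces are the only ones with the least escort perimeter. More generally, half-spaces are minimizers for every elliptical law in dimension $D$ whose cumulative generator $G$ has $G^{-1/(D-1)}$ convex, when perimeter is measured by the associated law. This covers all log-concave generators. Among $q$-Gaussians, the inequality holds exactly when $q\le 1+1/D$. We also show that no other perimeter density can be used. Sharp Cheeger- and Chernoff-type inequalities follow, as do variance bounds for gradient estimators that are exact for quadratic losses.

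## 1 Introduction

The isoperimetric inequality of Sudakov and Tsirelson [23] and Borell [4] is the source of many concentration and variance bounds for Gaussians. For the standard Gaussian density $p$ on $\mathbb R^D$, a set $A$, and a half-space $L$ of the same probability, it states that

$$\int_{\partial A}p\;\ge\;\int_{\partial L}p. \tag{1}$$

For other radial densities, half-spaces are in general not even critical points of this problem [19].

Stein's identity extends more readily. Building on Landsman, Vanduffel, and Yao [13], Sklaviadis et al. [22] show that a bounded-support $q$-Gaussian satisfies

$$\mathbb E_p[(x-\mu)f(x)]=\operatorname{Cov}_p(x)\,\mathbb E_{p^\star}[\nabla f(x)], \tag{2}$$

and they identify the associated law $p^\star$ as the escort $p^\star\propto p^{2-q}$. Values are averaged under $p$ and gradients under $p^\star$. When $f$ is the indicator of a set, its gradient is carried by the boundary. Does (1) become true again if probability is measured by $p$ and boundary by $p^\star$?

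We show that it does, for every $q<1$ and in every dimension $D\ge2$. The same holds for a large nonparametric class of elliptical laws, described by one convexity condition (Theorem 1). For heavy-tailed $q$-Gaussians we find the exact threshold $q=1+1/D$ (Theorem 2). Conversely, a pair of densities for which all half-spaces are optimal must consist of a spherical law and its associated law (Theorem 3).

Earlier half-space theorems for non-Gaussian weights concern a distinguished direction, typically with a product structure; see Rosales [18], Brock, Chiacchio, and Mercaldo [6], and Marini and Ruffini [15]. Closer to our result are the optimality of flat cuts of a ball [2, 7] and the theorem of Boyer et al. [5] on the density $\|x\|^a$. Both correspond to limits of our family (Section 5.2). We take from Chambers [9] and from [5] the strategy of symmetrizing a minimizer and studying its generating curve. Their arguments compare curvatures along different arcs of this curve. Our new ingredient is a quantity that is monotone along the whole curve, for every generator in the class.

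## 2 Elliptical Laws and Their Associated Laws

Let $D\ge2$, and consider an elliptical law with finite covariance. The substitution $x\mapsto\Sigma^{-1/2}(x-\mu)$ removes its location and scale, so until Section 5 we write

$$p(x)=g(\|x\|^2),\qquad \operatorname{Cov}_p(x)=\sigma^2\mathbf I .$$

The cumulative generator and the associated law are

$$G(s)=\int_s^\infty g(t)\,dt,\qquad p^\star=\frac{w}{\sigma^2},\qquad\text{where } w(x)=\tfrac12G(\|x\|^2).$$

They satisfy $\nabla w=-x\,p$, and integration by parts gives (2). The set $\Omega=\{w>0\}$ is a centered open ball of radius $R\le\infty$.

The $q$-Gaussians have the following generators, up to scale and normalization. In each case $p^\star\propto p^{2-q}$.

| Range | $g(s)$ | $G(s)$ | Exponent |
|---|---|---|---|
| $q<1$ | $(R^2-s)_+^m$ | $(R^2-s)_+^{m+1}$ | $m=1/(1-q)$ |
| $q=1$ | $e^{-s/2}$ | $e^{-s/2}$ | |
| $1<q<1+\frac2{D+2}$ | $(1+s)^{-\beta}$ | $(1+s)^{1-\beta}$ | $\beta=1/(q-1)$ |

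The last row consists of the Student laws with $2\beta-D>2$ degrees of freedom.

For a Borel set $A$, let $p(A)$ be its probability. Its *associated perimeter* is

$$\operatorname{Per}^\star(A)=\int_{\Omega\cap\partial^*A}p^\star\,d\mathcal H^{D-1}.$$

Here $\partial^*A$ is the reduced boundary [14], which is the usual boundary for smooth sets. We put $\operatorname{Per}^\star(A)=\infty$ if $A$ does not have locally finite perimeter in $\Omega$.

For $0<v<1$, there is a unique $c$ such that $L_c=\{x_1>c\}$ has probability $v$. Integrating $\partial_1w=-x_1p$ over $L_c$ gives

$$\sigma^2\operatorname{Per}^\star(L_c)=\mathbb E_p\big[x_1\mathbf 1\{x_1>c\}\big]=:\mathcal I(v). \tag{3}$$

We set $\mathcal I(0)=\mathcal I(1)=0$. For the standard Gaussian, $\mathcal I$ is the familiar profile $\varphi\circ\Phi^{-1}$.

Our assumption on the generator is

$$G^{-1/(D-1)}:[0,\infty)\to(0,\infty]\quad\text{is convex.} \tag{C}$$

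**Lemma 1.** *Condition (C) holds whenever $g$ is log-concave, and for $g\propto(R^2-s)_+^m$ with any $m>-1$. A $q$-Gaussian satisfies (C) if and only if $q\le1+1/D$.*

*Proof.* In the first case $G$ is log-concave by Prékopa's theorem, and in the second by inspection. Negative powers of a log-concave function are convex. For $q>1$, the function $(1+s)^{(\beta-1)/(D-1)}$ is convex exactly when $\beta\ge D$. ∎

The lemma covers, for example, uniform laws on ellipsoids, Gaussians truncated to their own level ellipsoids, and Kotz-type generators $s^ae^{-s^\gamma}$ with $a\ge0$ and $\gamma\ge1$.

## 3 An Isoperimetric Inequality for Associated Laws

**Theorem 1 (Isoperimetry with the associated law).** *Under (C), every Borel set $A$ satisfies*

$$\sigma^2\operatorname{Per}^\star(A)\;\ge\;\mathcal I\big(p(A)\big), \tag{4}$$

*with equality for half-spaces. Suppose in addition that, on $[0,R^2)$, $g$ is smooth and positive and $(G^{-1/(D-1)})''>0$. Then equality with $0<p(A)<1$ holds only if $A$ is a half-space, up to a $p$-null set.*

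The proof is in Appendix A. After spherical symmetrization, a minimizer is bounded by a hypersurface of revolution. Along its generating curve we follow two functions: a rescaled mean curvature $U$, and a rescaled difference $W$ of the principal curvatures. They satisfy

$$\dot U=a_1W,\qquad \dot W=a_2U,$$

where $a_1\ge0$ always and $a_2\ge0$ because of (C). Hence $UW$ is nondecreasing. Its behavior at the ends of the curve leaves only hyperplanes and centered spheres, and the spheres are unstable.

Within the $q$-Gaussian family, (C) is also necessary.

**Theorem 2 ($q$-Isoperimetry).** *Let $p$ be a $q$-Gaussian with finite covariance, and let $p^\star\propto p^{2-q}$. Inequality (4) holds for all $A$ if and only if*

$$q\le1+\frac1D .$$

*For $q<1+1/D$, and in particular whenever the support is bounded, half-spaces are the only minimizers.*

Thus a Student law with finite covariance satisfies (4) exactly when it has at least $D$ degrees of freedom. Beyond the threshold, the complement of a large ball beats the half-space; see Appendix B. It follows that, for $D\ge3$, the exponent $1/(D-1)$ in (C) cannot be increased.

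The next result, also proved in Appendix B, assumes no symmetry. It shows that the pairing of densities in Stein's identity is the only possible one.

**Theorem 3 (The associated law is forced).** *Let $p\in C(\mathbb R^D)$ and $h\in C^1(\mathbb R^D)$ be probability densities such that $\{p>0\}=\{h>0\}$ is convex. Suppose that every half-space has finite $h$-weighted perimeter, and minimizes it among sets of the same $p$-probability. Then $p$ is spherically symmetric about some point, and $h=p^\star$.*

## 4 Cheeger- and Chernoff-type Theorems

We now pass from sets to functions. The proofs are in Appendix C.

**Theorem 4 (Coupled Stein and Cheeger inequalities).** *Assume (C). Let $f$ be locally Lipschitz with $\mathbb E_pf^2<\infty$. For every random pair $(x,y)$ whose two marginals are $p$,*

$$\big\|\mathbb E[y\,f(x)]\big\|\;\le\;\int_{\mathbb R}\mathcal I\big(p(f>t)\big)\,dt\;\le\;\sigma^2\,\mathbb E_{p^\star}\|\nabla f\|. \tag{5}$$

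*Moreover, with the best possible constant,*

$$\mathbb E_p\big|f-\operatorname{med}_pf\big|\;\le\;\frac{\sigma^2}{\mathbb E_p|x_1|}\;\mathbb E_{p^\star}\|\nabla f\|. \tag{6}$$

For $y=x$, the inequality between the outer terms of (5) follows from Stein's identity and the triangle inequality. Theorem 4 says that it holds under every coupling. All three terms agree when $y=x$ and $f$ is a monotone function of one linear form.

Applying Theorem 1 in one more dimension gives a quadratic inequality.

**Theorem 5 (Chernoff inequality).** *Suppose that $g$ is continuous and nonincreasing on $[0,\infty)$, and that $G^{-1/D}$ is convex. Then, for $f$ as in Theorem 4,*

$$\operatorname{Var}_p(f)\le\sigma^2\,\mathbb E_{p^\star}\|\nabla f\|^2, \tag{7}$$

*with equality for affine $f$.*

Several cases of (7) are known. The Gaussian case is classical [10], and in one dimension no convexity is needed [20]. For $q$-Gaussians, (7) is the spectral gap of the linearized porous-medium or fast-diffusion equation [1, 21]; see also [17]. For other laws, Bonnefont, Joulin, and Ma [3] give two-sided estimates of radial spectral gaps, and Fathi [12] obtains a sharp inequality with a matrix weight defined through a moment map. Theorem 5 gives the exact constant for the explicit weight $p^\star/p$ throughout the stated class.

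## 5 Applications

### 5.1 Variance of Monte Carlo estimators

We return to a general location and scale, and write $C=\operatorname{Cov}_p(x)$. The Bonnet estimator of $\nabla_\mu\mathbb E_pf$ is $\widehat{\mathbf g}=\frac1S\sum_{j=1}^S\nabla f(x_j)$, with independent $x_j\sim p$.

**Proposition 1.** *Let $g$ be as in Theorem 5, and let $f$ be $C^2$ with bounded Hessian on the support of $p$. Put $Q=\mathbb E_{p^\star}[\nabla^2f]$. Then*

$$QCQ\;\preceq\;S\operatorname{Cov}(\widehat{\mathbf g})\;\preceq\;QCQ+\mathbb E_{p^\star}\big[(\nabla^2f-Q)\,C\,(\nabla^2f-Q)\big].$$

*Proof.* Fix $a\in\mathbb R^D$ and put $u=a^\top\nabla f$. By (2), $\operatorname{Cov}_p(x,u)=CQa$. The linear regression of $u$ on $x$ therefore has variance $a^\top QCQa$, which gives the lower bound. In the original coordinates, (7) reads $\operatorname{Var}_p(u)\le\mathbb E_{p^\star}[\nabla u^\top C\,\nabla u]$. Expanding $\nabla u=(\nabla^2f)a$ about its mean $Qa$ gives the upper bound. ∎

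The matrix $Q$ is the one that appears in the $q$-Price theorem of [22]. The variance bounds for the reweighted estimators in [22, Prop. 1] use suprema over a bounded support. The bounds above use only averages, allow unbounded support, and coincide for quadratic losses.

### 5.2 Relation to classical isoperimetric inequalities

**Gauss space and the sphere.** At $q=1$ we have $p^\star=p$, and (4) is (1). At $q=1+1/D$, the two weights are $(1+\|x\|^2)^{-D}$ and $(1+\|x\|^2)^{1-D}$. These are the volume and area elements of the round sphere $S^D$ in stereographic coordinates. The threshold case of Theorem 2 is therefore Lévy's inequality, and balls tie with half-spaces there.

**Cuts of a ball.** As $m\downarrow-1$, $p$ tends to the uniform law on a sphere and $p^\star$ to the uniform law on the ball. The limiting statement is that of Burago and Maz'ya [7] and Bokowski and Sperner [2]: a flat disk is the smallest cut of a ball that divides its surface in a given ratio. When $2m$ is a nonnegative integer, $p$ and $p^\star$ are marginals of these two uniform laws in dimension $D+2m+2$. For these isolated values of $m$, (4) can also be deduced from [2, 7].

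**Power densities.** Inversion in the unit sphere maps the Student tail weights $\|x\|^{-2\beta}$ and $\|x\|^{2-2\beta}$ to the single density $\|x\|^{2(\beta-D)}$. Half-spaces that avoid the origin become balls whose boundary contains it. The optimality of these balls for $\beta>D$ [5, 11] is thus the scale-invariant counterpart of the Student case.

## 6 Conclusion

The substitution $p\to p^\star$ that extends Stein's identity beyond Gaussians also extends the isoperimetric inequality, and it is the only substitution that can. It works for all bounded-support $q$-Gaussians, for all log-concave generators, and for heavy tails exactly up to $q=1+1/D$. We have shown that (C) is necessary only within the $q$-Gaussian family. A characterization of all generators satisfying (4) remains open, as does the shape of the minimizers for $q>1+1/D$.

## References

[1] A. Blanchet, M. Bonforte, J. Dolbeault, G. Grillo, J. L. Vázquez. Hardy–Poincaré inequalities and applications to nonlinear diffusions. *C. R. Math.* 344, 2007.

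[2] J. Bokowski, E. Sperner. Zerlegung konvexer Körper durch minimale Trennflächen. *J. Reine Angew. Math.* 311/312, 1979.

[3] M. Bonnefont, A. Joulin, Y. Ma. Spectral gap for spherically symmetric log-concave probability measures, and beyond. arXiv:1406.4621.

[4] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

[5] W. Boyer, B. Brown, G. R. Chambers, A. Loving, S. Tammen. Isoperimetric regions in $\mathbb R^n$ with density $r^p$. *Anal. Geom. Metr. Spaces* 4, 2016.

[6] F. Brock, F. Chiacchio, A. Mercaldo. An isoperimetric inequality for Gauss-like product measures. arXiv:1504.04961.

[7] Yu. D. Burago, V. G. Maz'ya. *Potential Theory and Function Theory for Irregular Regions.* Consultants Bureau, 1969.

[8] F. Cagnetti, M. Perugini, D. Stöger. Rigidity for perimeter inequality under spherical symmetrisation. *Calc. Var. PDE* 59, 2020. arXiv:1908.04865.

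[9] G. R. Chambers. Proof of the log-convex density conjecture. *J. Eur. Math. Soc.* 21, 2019.

[10] H. Chernoff. A note on an inequality involving the normal distribution. *Ann. Probab.* 9, 1981.

[11] J. Dahlberg, A. Dubbs, E. Newkirk, H. Tran. Isoperimetric regions in the plane with density $r^p$. *New York J. Math.* 16, 2010.

[12] M. Fathi. Stein kernels and moment maps. *Ann. Probab.* 47, 2019.

[13] Z. Landsman, S. Vanduffel, J. Yao. A note on Stein's lemma for multivariate elliptical distributions. *J. Statist. Plann. Inference* 143, 2013.

[14] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press, 2012.

[15] M. Marini, B. Ruffini. On a class of weighted Gauss-type isoperimetric inequalities and applications to symmetrization. arXiv:1402.0470.

[16] F. Morgan. Regularity of isoperimetric hypersurfaces in Riemannian manifolds. *Trans. Amer. Math. Soc.* 355, 2003.

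[17] V. H. Nguyen. Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. *J. Funct. Anal.* 266, 2014.

[18] C. Rosales. Isoperimetric and stable sets for log-concave perturbations of Gaussian measures. arXiv:1403.4510.

[19] C. Rosales, A. Cañete, V. Bayle, F. Morgan. On the isoperimetric problem in Euclidean space with density. *Calc. Var. PDE* 31, 2008.

[20] A. Saumard. Weighted Poincaré inequalities, concentration inequalities and tail bounds related to the Stein kernels in dimension one. arXiv:1804.03926.

[21] C. Seis. Long-time asymptotics for the porous medium equation: the spectrum of the linearized operator. *J. Differential Equations* 256, 2014.

[22] S. Sklaviadis, T. Möllenhoff, A. F. T. Martins, M. A. T. Figueiredo, M. E. Khan. A Stein identity for $q$-Gaussians with bounded support. arXiv:2603.03673.

[23] V. N. Sudakov, B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* 41, 1974.

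## A Proof of the isoperimetric inequality

In this appendix, $p$ need only have finite mass. We do not use its normalization or its moments. Put

$$V(A)=\int_Ap,\qquad P(A)=\int_{\Omega\cap\partial^*A}w\,d\mathcal H^{D-1}.$$

We show that half-spaces minimize $P$ at fixed $V$. We write $B_r$ and $S_r$ for the centered ball and sphere of radius $r$.

Let $n=D-1$, $\rho=\|x\|^2/2$ and $b=R^2/2$. Regard $\psi=w^{-1/n}$ as a function of $\rho\in[0,b)$, and let primes denote derivatives in $\rho$. Condition (C) says that $\psi$ is convex, and $\nabla w=-xp$ gives

$$w=\psi^{-n},\qquad p=n\psi'\psi^{-n-1}. \tag{8}$$

Call $\psi$ *regular* if it is smooth on $[0,b)$, satisfies $\psi,\psi',\psi''>0$ there, and tends to $\infty$ at $b$. This is the case under the additional hypotheses of Theorem 1, and we assume it until Section A.5. It implies

$$\frac{\psi(\|x\|^2/2)}{1+\|x\|}\to\infty\qquad\text{as }\|x\|\to R. \tag{9}$$

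For $R=\infty$, this follows from $\psi(\rho)\ge\psi(0)+\psi'(0)\rho$.

### A.1 Results from geometric measure theory

The spherical symmetral $A^\circ$ of $A$ meets each $S_r$ in the cap centered at $re_1$ with the same area as $A\cap S_r$.

**Symmetrization** [8, Thms. 1.1 and 1.2]. Let $A$ have finite Euclidean volume and perimeter. For every Borel set $J\subset(0,\infty)$, the perimeter of $A^\circ$ in $\{\|x\|\in J\}$ is at most that of $A$. Suppose further that:

- the total perimeters of $A$ and $A^\circ$ are equal;
- the radii at which the approximate lower and upper limits of the cap angle both lie in $(0,\pi)$ form an interval;
- the angle is $W^{1,1}_{\rm loc}$ in the interior of that interval.

Then $A$ is an orthogonal image of $A^\circ$, up to a null set.

**Regularity** [16, §3, including Rem. 3.10]; see also [14, Part III]. Consider an isoperimetric region in a smooth $D$-dimensional Riemannian manifold with a smooth positive density. After modification on a null set, its boundary is a smooth embedded hypersurface, with the region locally on one side, outside a closed singular set. The singular set is empty for $D\le7$ and otherwise has Hausdorff dimension at most $D-8$. The same bound holds for Euclidean perimeter-minimizing cones. Every boundary point has a tangent cone of this kind, and the point is regular if the cone is a half-space.

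This applies to our problem because $V$ and $P$ are the volume and perimeter on $\Omega$ for the metric $(p/w)^2\|dx\|^2$ and the single density $p\,(w/p)^D$.

### A.2 A smooth symmetric minimizer

Fix $0<v<V(\Omega)$.

**Existence.** Half-spaces have finite $P$, since $w$ is at most a constant times $(1+\|x\|^2)^{-n}$. A minimizing sequence at volume $v$ has bounded perimeter on compact subsets of $\Omega$. A subsequence of the indicators therefore converges in $L^1_{\rm loc}(\Omega)$ and almost everywhere. The constraint passes to the limit by dominated convergence, and $P$ is lower semicontinuous. So a minimizer exists.

**Symmetry.** Let $A$ be any minimizer, and let $\pi_A(J)$ be its Euclidean perimeter in $\{\|x\|\in J\}$. Symmetrizing $A\cap B_r$ for each $r<R$ shows that $\pi_{A^\circ}\le\pi_A$ as measures on $(0,R)$. The weights are radial, so $V(A^\circ)=v$ and $P(A^\circ)\le P(A)$. Hence $A^\circ$ is a minimizer. Since $w>0$ on $\Omega$, we also get

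$$\pi_{A^\circ}=\pi_A. \tag{10}$$

**Smoothness.** Let $M$ be the boundary of $A^\circ$ in $\Omega$. Its singular set is invariant under rotations about the $x_1$-axis. Orbits off the axis have dimension $D-2$, so singular points can occur only on the axis, and only if $D\ge8$.

A tangent cone at a point of the axis has the same invariance, so its boundary is smooth off the axis. That part of the boundary is a nonempty union of circular cones $\{\theta=\theta_j\}$, where $\theta$ is the angle to $e_1$. Such a cone has mean curvature proportional to $(D-2)\cot\theta_j$, so minimality forces $\theta_j=\pi/2$. The tangent cone is thus a half-space, and $M$ is smooth everywhere.

**First variation.** Let $\nu$ be the outer normal of $A^\circ$, and let $H=\operatorname{div}_M\nu$ be the sum of the principal curvatures. There is a constant $\lambda$ with $wH+\nabla w\cdot\nu=\lambda p$ on $M$. By (8), this is

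$$H=n\psi'U,\qquad\text{where } U:=\frac{x\cdot\nu+\lambda}{\psi}. \tag{11}$$

### A.3 The monotone quantity

**Lemma 2.** *Every component of $M$ is either a centered sphere, or a flat section $\{x_1=c\}\cap\Omega$ on which $\nu=-e_1$.*

*Proof.* **The generating curve.** Intersect $M$ with the plane spanned by $e_1$ and $e_2$, with coordinates $(x_1,y)$. By symmetry, $\nu$ lies in this plane along the intersection, and $\nu=\pm e_1$ on the axis. The intersection is therefore a smooth, properly embedded curve in the disk of radius $R$, and it crosses the axis orthogonally.

Let $\gamma$ be a component of its part in $\{y>0\}$. Parametrize $\gamma$ by arclength $t$, with tangent $T=(\nu_y,-\nu_1)$, and let dots denote derivatives in $t$. The indicator of $A^\circ$ is nonincreasing in the polar angle, so

$$\dot\rho=x\cdot T=\nu\cdot(-y,x_1)\ge0. \tag{12}$$

If $\gamma$ were a closed loop, $\rho$ would be constant on it, and $\gamma$ would be a centered circle contained in $\{y>0\}$. This is impossible.

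Traced backward, $\gamma$ stays in a compact subset of the disk by (12). It has finite length there and converges to a point of $M$. That point lies on the axis, since otherwise $\gamma$ could be continued. Take it as $\gamma(0)$. By the same argument, at the forward end either

- (a) $\|\gamma\|\to R$, or
- (b) $\gamma$ reaches the axis after finite length.

**The differential system.** Define $\kappa$ by $\dot\nu=\kappa T$, and put $k=\nu_y/y$ and $\delta=\kappa-k$. Then $H=\kappa+(n-1)k$, so

$$\delta=H-nk,\qquad \kappa-\frac Hn=\frac{n-1}{n}\,\delta .$$

We have $\frac{d}{dt}(x\cdot\nu)=\kappa\dot\rho$. Differentiating $U$ and using (11) gives

$$\dot U=\frac{\dot\rho}{\psi}\,(\kappa-\psi'U)=\frac{n-1}{n}\,\frac{\dot\rho}{\psi}\,\delta. \tag{13}$$

Next, $\dot k=\delta\,\dot y/y$, so $\dot\delta=\dot H-n\delta\,\dot y/y$. By (11) and (13),

$$\frac{d}{dt}(y^n\delta)=y^n\dot H=y^n\dot\rho\Big(n\psi''U+(n-1)\frac{\psi'}{\psi}\,\delta\Big). \tag{14}$$

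Put $W=\psi^{1-n}y^n\delta$. The factor $\psi^{1-n}$ removes the last term of (14), and we obtain

$$\dot U=\frac{n-1}{n}\,y^{-n}\psi^{n-2}\,\dot\rho\;W,\qquad \dot W=n\,y^n\psi^{1-n}\psi''\,\dot\rho\;U. \tag{15}$$

Both coefficients are nonnegative, by (12) and the convexity of $\psi$. Hence

$$\frac{d}{dt}(UW)\;\ge\;n\,y^n\psi^{1-n}\psi''\,\dot\rho\;U^2\;\ge\;0. \tag{16}$$

**The ends of the curve.** The function $W=\psi^{1-n}(y^n\kappa-y^{n-1}\nu_y)$ tends to zero at any endpoint on the axis, because $y=\nu_y=0$ there and $\kappa$ is bounded. Thus $UW$ starts at zero, and $UW\ge0$ by (16). The first equation in (15) then shows that $U^2$ is nondecreasing.

In case (a), $|U|\le(\|x\|+|\lambda|)/\psi\to0$ by (9). Hence $U\equiv0$.

In case (b), $UW$ vanishes at both ends, so $UW\equiv0$. Then $U^2$ is constant by (15), and $\dot\rho\,U^2\equiv0$ by (16). So either $U\equiv0$, or $\rho$ is constant and $\gamma$ generates a centered sphere.

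Finally, suppose $U\equiv0$. Then $H\equiv0$ by (11), and $W\equiv0$ by (15). Therefore $\kappa=k=0$ and $\nu=\pm e_1$. The sign is negative by (12). The curve $\gamma$ is vertical and cannot return to the axis, so it generates an entire flat section of $\Omega$. ∎

### A.4 Spheres are unstable, and half-spaces are the only minimizers

Suppose that $S_r$ is a component of $M$. It has a neighborhood that meets no other component. We move it within that neighborhood, keeping the weighted volume that it encloses fixed. This preserves $V(A^\circ)$, whichever side $A^\circ$ lies on.

Let $\mathcal V(r,t)$ and $\mathcal P(r,t)$ be the weighted volume and perimeter of the ball with center $te_1$ and radius $r$. Both are smooth and even in $t$, and $\mathcal V_r>0$. So there is a smooth even function $r(t)$, with $r(0)=r$, that keeps $\mathcal V$ constant.

At $t=0$, rotational symmetry and $\nabla w=-xp$ give

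$$\mathcal P_{tt}=\frac1D\int_{S_r}\Delta w=-\frac{|S_r|}{D}\,(Dp+r^2p'),\qquad \mathcal V_{tt}=\frac1D\int_{B_r}\Delta p=\frac{|S_r|}{D}\,rp',$$

$$\frac{\mathcal P_r}{\mathcal V_r}=\frac{nw/r-rp}{p}=\frac{\psi}{r\psi'}-r .$$

By (8), $p'/p=\psi''/\psi'-D\psi'/\psi$. Consequently

$$\frac{d^2}{dt^2}\Big|_{t=0}\mathcal P(r(t),t)=\mathcal P_{tt}-\frac{\mathcal P_r}{\mathcal V_r}\,\mathcal V_{tt}=-\frac{|S_r|}{D}\Big(Dp+\frac{\psi}{\psi'}\,p'\Big)=-\frac{|S_r|\,p}{D}\,\frac{\psi\psi''}{(\psi')^2}<0 .$$

This contradicts minimality.

Thus $M$ is a nonempty, locally finite union of flat sections, all with outer normal $-e_1$. Two adjacent sections would have opposite outer normals, so there is only one. Hence $A^\circ=L_c\cap\Omega$, which proves (4) for regular $\psi$.

It remains to identify $A$ itself. Passing to the complement if necessary, assume $v\le V(\Omega)/2$, so that $c\ge0$. For almost every $r\in(c,R)$, the Euclidean perimeter of $A\cap B_r$ is

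$$\pi_A((0,r))+\mathcal H^n(A\cap S_r).$$

By (10), this equals the perimeter of its symmetral $L_c\cap B_r$. The cap angle of the symmetral at radius $t$ is $\arccos(c/t)$ for $c<t<r$, and zero otherwise. The rigidity statement in Section A.1 now gives $A\cap B_r=\{x\cdot e>c\}\cap B_r$, up to a null set, for some unit vector $e$. These sets are nonempty and are restrictions of the same set $A$, so $e$ does not depend on $r$. Hence $A$ is a half-space.

### A.5 General generators

Now assume only (C), so that $\psi$ is positive, continuous, nondecreasing and convex on $[0,b)$. Choose a smooth probability density $\eta$ with compact support in $(0,1)$. For $0\le\rho<b-\varepsilon$, define

$$\psi_\varepsilon(\rho)=\int\psi(\rho+\varepsilon u)\,\eta(u)\,du+\begin{cases}\varepsilon/(b-\varepsilon-\rho),&b<\infty,\\ \varepsilon e^{\rho},&b=\infty.\end{cases}$$

Each $\psi_\varepsilon$ is regular, and $\psi_\varepsilon\ge\psi$. As $\varepsilon\to0$, we have $\psi_\varepsilon\to\psi$ locally uniformly and $\psi_\varepsilon'\to\psi'$ almost everywhere. Define $w_\varepsilon$ and $p_\varepsilon$ by (8), extended by zero, and let $P_\varepsilon$ and $V_\varepsilon$ be the corresponding functionals. Then $w_\varepsilon\le w$, and $p_\varepsilon\to p$ almost everywhere.

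Polar coordinates and Tonelli's theorem give

$$\int p=(D-2)\int\frac{w(x)}{\|x\|^2}\,dx\quad(D\ge3),\qquad \int p=2\pi w(0)\quad(D=2),$$

and likewise for $p_\varepsilon$. So $p_\varepsilon$ is integrable, and $\int p_\varepsilon\to\int p$ by dominated convergence. By Scheffé's lemma, $p_\varepsilon\to p$ in $L^1$.

Let $0<V(A)<V(\Omega)$; the other cases of (4) are trivial. Choose $c$ with $V(L_c)=V(A)$ and, for small $\varepsilon$, choose $c_\varepsilon$ with $V_\varepsilon(L_{c_\varepsilon})=V_\varepsilon(A)$. The map $t\mapsto V(L_t)$ is continuous and strictly decreasing on $(-R,R)$, so $c_\varepsilon\to c$. By the regular case,

$$P(A)\ge P_\varepsilon(A)\ge\int_{\mathbb R^n}w_\varepsilon(c_\varepsilon,z)\,dz .$$

Fatou's lemma gives $P(A)\ge P(L_c)$. Together with (3), this proves Theorem 1. ∎

## B Proofs of the threshold and of the converse

### B.1 Proof of Theorem 2

For $q\le1+1/D$, apply Lemma 1 and Theorem 1. For $q<1+1/D$, the table in Section 2 shows that the additional hypotheses of Theorem 1 hold.

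Now let $q>1+1/D$, so that $\alpha=2\beta-D$ satisfies $2<\alpha<D$. We compare two sets of the same small probability $v$.

The density of $\|x\|$ is asymptotic to $c_0\alpha r^{-\alpha-1}$ for some $c_0>0$, and $w/p=(1+r^2)/(\alpha+D-2)$. If $A_v=\{\|x\|>r\}$ has probability $v\to0$, then

$$P(A_v)\sim\frac{\alpha}{\alpha+D-2}\,c_0^{1/\alpha}\,v^{1-1/\alpha}.$$

Write $x=\|x\|u$, with $u$ uniform on $S^{D-1}$ and independent of $\|x\|$. Dominated convergence gives $p(x_1>c)\sim c_0K(D)\,c^{-\alpha}$, where

$$K(D)=\mathbb E\,(u_1)_+^\alpha=\frac{\Gamma(\frac{\alpha+1}2)\,\Gamma(\frac D2)}{2\sqrt\pi\,\Gamma(\frac{\alpha+D}2)}.$$

Integrating this tail in (3) yields $\mathcal I(v)\sim\frac{\alpha}{\alpha-1}\,(c_0K(D))^{1/\alpha}\,v^{1-1/\alpha}$. Hence

$$\alpha\log\frac{\mathcal I(v)}{P(A_v)}\to\Psi(D),\qquad \Psi(d):=\log K(d)+\alpha\log\frac{\alpha+d-2}{\alpha-1}.$$

Treat $d\ge\alpha$ as a real variable. The duplication formula gives $K(\alpha)=2^{-\alpha}$, so $\Psi(\alpha)=0$. We also have $(\log\Gamma)''(t)=\sum_{j\ge0}(t+j)^{-2}<1/(t-\frac12)$. Therefore

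$$\Psi'(d)=\frac{\alpha}{\alpha+d-2}-\frac12\int_{d/2}^{(d+\alpha)/2}(\log\Gamma)''(t)\,dt\;>\;\frac{\alpha}{\alpha+d-2}-\frac{\alpha}{2(d-1)}\;\ge\;0 .$$

So $\Psi(D)>0$, and (4) fails for $A_v$ when $v$ is small. ∎

### B.2 Proof of Theorem 3

Let $\Omega=\{p>0\}$, and put $Y=\nabla h/p$ on $\Omega$. Hyperplanes have zero mean curvature. The first variation under compactly supported, volume-preserving perturbations therefore shows that $Y\cdot\nu$ is constant on every section $\Omega\cap\{x\cdot\nu=c\}$.

For distinct $x,y\in\Omega$, it follows that $Y(x)-Y(y)$ is orthogonal to every $\nu\perp x-y$. Hence

$$Y(x)-Y(y)=-a(x,y)\,(x-y)$$

for a scalar $a(x,y)$. Summing this identity around a nondegenerate triangle shows that its three coefficients are equal. Since $\Omega$ is open and $D\ge2$, $a$ is constant. So

$$\nabla h=(z-ax)\,p$$

for some vector $z$. This also holds outside $\Omega$, where $p=0$ and $h$ attains its minimum.

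If $a=0$, then $h$ is constant along lines orthogonal to $z$, which is impossible for a probability density. Thus $\nabla h=-a(x-\mu)p$ with $\mu=z/a$. It follows that $h$ is constant on spheres about $\mu$, and then so is $p$. Write $p=g(\|x-\mu\|^2)$. The function $h$ is monotone in the radius and integrable, so it tends to zero at infinity. Integrating gives $h=\frac a2G(\|x-\mu\|^2)$, and normalization gives $h=p^\star$. ∎

## C Proofs of the Cheeger- and Chernoff-type theorems

### C.1 Proof of Theorem 4

Let $e$ be a unit vector, and let $E$ be an event of probability $v\in(0,1)$. For every $c$,

$$\mathbb E[(e\cdot y)\mathbf 1_E]\le cv+\mathbb E(e\cdot y-c)_+ .$$

The right side is smallest when $p(L_c)=v$, and it then equals $\mathcal I(v)$. In particular, $\mathcal I$ is an infimum of affine functions, so it is concave.

Write $f=\int_{\mathbb R}(\mathbf 1\{f>t\}-\mathbf 1\{0>t\})\,dt$ and use $\mathbb Ey=0$. Fubini's theorem, Theorem 1 and the coarea formula give

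$$\mathbb E[(e\cdot y)f(x)]\le\int\mathcal I\big(p(f>t)\big)\,dt\le\int P(\{f>t\})\,dt=\int w\,\|\nabla f\|.$$

Taking the supremum over $e$ proves (5).

The profile is symmetric about $\frac12$, and $2\mathcal I(\frac12)=\mathbb E_p|x_1|$. By concavity, $\mathcal I(v)\ge\mathbb E_p|x_1|\,\min(v,1-v)$. Inequality (6) follows because

$$\int\min\big(p(f>t),\,1-p(f>t)\big)\,dt=\mathbb E_p|f-\operatorname{med}_pf| .$$

For sharpness, let $f_\varepsilon$ be $x_1/\varepsilon$ clipped to $[-1,1]$. Its median is zero, and $\mathbb E_p|f_\varepsilon|\to1$. By (2), $\sigma^2\,\mathbb E_{p^\star}\|\nabla f_\varepsilon\|=\mathbb E_p[x_1f_\varepsilon]\to\mathbb E_p|x_1|$. ∎

### C.2 Proof of Theorem 5

Clipping $f$ does not increase $\|\nabla f\|$. We may therefore assume that $f$ is bounded and that $\int w\|\nabla f\|^2<\infty$.

On $\mathbb R^{D+1}$, take the volume weight $g(\|x\|^2+t^2)$ and the perimeter weight $\frac12G(\|x\|^2+t^2)$. The total mass is a constant times $\mathbb E_p\|x\|$, so it is finite. Convexity of $G^{-1/D}$ is condition (C) in dimension $D+1$. By Appendix A, half-spaces are minimizers for these weights.

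Let $A_\varepsilon=\{t>\varepsilon f(x)\}$. Since $g$ is continuous and nonincreasing, dominated convergence gives

$$V(A_\varepsilon)=V(\{t>0\})-\varepsilon\,\mathbb E_pf+o(\varepsilon).$$

The half-space $\{t>c_\varepsilon\}$ of the same volume thus has $c_\varepsilon=\varepsilon\,\mathbb E_pf+o(\varepsilon)$. Its perimeter is

$$\int\tfrac12G(\|x\|^2+c_\varepsilon^2)\,dx=\sigma^2-\tfrac12\varepsilon^2(\mathbb E_pf)^2+o(\varepsilon^2).$$

On the other hand, $\sqrt{1+a}\le1+a/2$ gives

$$\begin{aligned}P(A_\varepsilon)&=\int\tfrac12G(\|x\|^2+\varepsilon^2f^2)\sqrt{1+\varepsilon^2\|\nabla f\|^2}\,dx\\&\le\sigma^2-\tfrac12\varepsilon^2\,\mathbb E_pf^2+\tfrac12\varepsilon^2\int w\,\|\nabla f\|^2+o(\varepsilon^2).\end{aligned}$$

Comparing the terms of order $\varepsilon^2$ proves (7). For $f=a\cdot x+\text{const}$, both sides of (7) equal $\sigma^2\|a\|^2$. ∎
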